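# Crystallization Learning at the Boundary: Exponential Crystal Growth and Slow Rates with Delaunay Triangulation

Claude

*Autonomous unpublished manuscript*

## Abstract

Crystallization learning fits a local linear model to the vertices of all Delaunay simplices within $L$ steps of the simplex containing the target point. One motivation for the method is to obtain better neighborhoods near the boundary of the data. We ask how the crystal grows there, and show that it spreads along a flat boundary far faster than through the interior. For $n$ uniform points in a square and a target next to a side, the crystal reaches distance $n^{-1/2}\exp\{7L/12+5\sqrt L\,Z/12\}$, where $Z$ is asymptotically standard normal, until it ceases to be local at $L\sim(6/7)\log n$. Up to that threshold it contains $(\lambda+o_p(1))^L$ points, where $\lambda\approx1.354$ is explicit. In every dimension $d\ge2$, the optimally tuned integrated risk for twice differentiable functions on the cube is $n^{-1/(d+1)}$ up to logarithmic factors. This is slower than the minimax rate $n^{-4/(d+4)}$ and the histogram rate $n^{-2/(d+2)}$.

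**Keywords:** Boundary effect, Branching random walk, Crystallization, Delaunay triangulation, Nonparametric regression.

## 1. Introduction

A local regression method needs a rule for deciding which observations are near a target point. Crystallization learning (Gu and Yin, 2021, 2025) measures nearness by counting steps between adjacent Delaunay simplices. Its authors observe that Euclidean neighborhoods become unbalanced near the boundary of the convex hull, and this is one of their reasons for using the triangulation. Their theory, however, treats a fixed target and an everywhere positive density, so that the boundary plays no role.

We study the simplest setting in which it does. Fix $d\ge2$, let $\mathbb X=\{\mathbf x_1,\dots,\mathbf x_n\}$ consist of independent uniform points in $[0,1]^d$, and let
$$y_i=\mu(\mathbf x_i)+\epsilon_i,\qquad i=1,\dots,n,\tag{1}$$
where the errors are i.i.d. $N(0,\sigma^2)$ with $\sigma>0$, independent of $\mathbb X$. Simplices near a face of the cube can be very long, yet crossing one costs a single step. How far does a crystal spread along the face, how many points does it collect, and what does this do to the estimator?

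Earlier work on walks in random planar Delaunay triangulations gives upper bounds of order $\sqrt n$ times the Euclidean distance, up to logarithmic terms (Devroye et al., 2004; Broutin et al., 2016). Har-Peled and Harb (2022) used $\varepsilon$-nets to count simplices near the boundary of a cube, and our preliminary estimates are of the same kind. The closest work is that of Calka et al. (2022) on Poisson–Voronoi cells in an empty half-plane. They discovered that the cell edges branch according to asymptotically independent Beta and exponential variables, and deduced the shape and the logarithmic vertex count of a single cell. The splitting rule in our Lemma 2 is a finite-sample form of their mechanism. The resulting tree is a continuous version of the median-of-three search tree, for which the depth constant $12/7$ and the random walk method are classical (Devroye, 1998). To our knowledge, neither the growth of dual-graph balls at the boundary nor its statistical effect has been determined. The tree alone does not settle the growth, because paths can leave it and re-enter elsewhere.

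We make three contributions. (i) In the plane, we control these shortcuts and obtain a central limit theorem for the reach of the crystal, with a sharp threshold for loss of locality. (ii) We find the exact exponential growth rate of its size. (iii) In every dimension, we determine the integrated risk on the cube up to logarithms, and show that no value of $L$ attains the minimax rate next to a face.

Section 2 recalls the estimator. Section 3 describes the triangulation near a face. Section 4 states the main results, and Section 5 concludes. All proofs are in the appendices.

## 2. Crystallization Learning

Let $\mathcal H(\mathbb X)$ be the convex hull of $\mathbb X$. Two Delaunay simplices are neighbors if they share a facet. A *path* is a sequence of successive neighbors, and the topological distance $\Delta(\mathcal S,\mathcal S')$ is the least number of steps in a path from $\mathcal S$ to $\mathcal S'$. For $\mathbf z\in\mathcal H(\mathbb X)$, let $\mathcal S(\mathbf z)$ be the simplex containing $\mathbf z$. The *crystal* is
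$$\mathcal N_L(\mathbf z)=\{\mathcal S:\Delta(\mathcal S(\mathbf z),\mathcal S)\le L\}.$$
Its vertex set is $\mathbb V_{\mathbf z,L}$, and its *reach* is $T_L(\mathbf z)=\max\{\|\mathbf x_i-\mathbf z\|:\mathbf x_i\in\mathbb V_{\mathbf z,L}\}$.

The estimate $\hat\mu(\mathbf z)$ is the value at $\mathbf z$ of the affine function $g$ that minimizes
$$\sum_{\mathbf x_i\in\mathbb V_{\mathbf z,L}}\mathrm w_i\{y_i-g(\mathbf x_i)\}^2,\qquad \mathrm w_i=c_i\exp\{-\|\mathbf x_i-\mathbf z\|^2/m_L\}.\tag{2}$$
Here $c_i$ counts the simplices of the crystal with vertex $\mathbf x_i$, and $m_L$ is the average of $\|\mathbf x_i-\mathbf z\|^2$ over $\mathbb V_{\mathbf z,L}$.

Throughout, $\kappa=\log n$ and $N=n^{1/d}$. Positive constants $c,C$ may change between occurrences and do not depend on $n$ or $L$. We write $A\lessapprox B$ if $A\le\kappa^CB$ for large $n$, and "w.h.p." means with probability tending to one.

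## 3. Delaunay Triangulation near a Face

In this section and in the appendices, coordinates are multiplied by $N$, so that the points have unit intensity in $Q=[0,N]^d$. This affects neither topological distances nor the weights.

### 3.1 Exposed Simplices

Write $\mathbf x=(\mathbf x',x_d)$, and call $\mathbf x'$ the projection and $x_d$ the height. A point of $Q$ is *deep* if its distance from $\partial Q$ is at least $\kappa$. It is *central* if $\mathbf x'\in[N/\kappa,N-N/\kappa]^{d-1}$ and $x_d\le N/2$.

A simplex is deep or central if it contains such a point. It is *exposed* if its circumcenter has negative height. Its height $H$ is the greatest height of its vertices, and its width $W$ is the diameter of its projection.

**Lemma 1** *For large $n$, the following statements hold on an event $\mathcal E$ of probability at least $1-n^{-2}$.*

*(i) Deep points lie in $\mathcal H(\mathbb X)$, and deep simplices have circumdiameter at most $\kappa$.*

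*(ii) A central simplex that is not exposed has circumdiameter at most $\kappa$. A central exposed simplex has $H\le\kappa$ and $HW^{d-1}\le C\kappa^d$.*

*(iii) A unit segment meets $\lessapprox1$ deep simplices, and a vertical unit segment meets $\lessapprox1$ central simplices. In particular, $c_i\lessapprox1$ if $\mathbf x_i$ is deep or central.*

*(iv) Central points of height at least $1/\kappa$ lie in $\mathcal H(\mathbb X)$. If $\mathbf x\in\mathcal S$ and $\mathbf y\in\mathcal S'$ are both deep, then $\Delta(\mathcal S,\mathcal S')\lessapprox1+\|\mathbf x-\mathbf y\|$. If they are both central, then*
$$\Delta(\mathcal S,\mathcal S')\lessapprox1+x_d+y_d.\tag{3}$$

The bound (3) does not involve the horizontal separation. A path can therefore run almost the whole length of a face in polylogarithmically many steps.

### 3.2 The Splitting Tree in the Plane

Let $d=2$ and $\mathbf z=(\xi,b)$, where $\xi$ is uniform on $[0,N]$ and independent of the data. Here $b$ is a positive constant, or a sequence converging to one. The *interval* $I(\cdot)$ of an edge or triangle is the interior of its projection. Almost surely, neighboring triangles have overlapping intervals.

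Let $e_\varnothing$ be the lower edge of the convex hull whose interval $I_\varnothing$ contains $\xi$. It exists w.h.p. Given ratios $U_v\in(0,1)$ indexed by binary words, split each $I_v$ into a left part $I_{v0}$ of length $U_v|I_v|$ and a right part $I_{v1}$. Set $\ell=\kappa^5$ and $K=\lceil3\kappa\rceil$, and call a triangle *narrow* if its width is less than $\ell$.

**Lemma 2** *Given $e_\varnothing$, the point $\xi$ is uniform on $I_\varnothing$. Moreover, $N/|I_\varnothing|=O_p(1)$. On an enlarged probability space there are ratios $(U_v)$ with the following properties.*

*(i) Let $A$ be a finite set of words, closed under taking ancestors, which contains all strict ancestors of $v$ but not $v$. Given $\xi$, $e_\varnothing$ and $(U_w)_{w\in A}$, the density of $U_v$ is within a factor $1\pm C/\ell$ of $6u(1-u)$.*

*(ii) W.h.p., each $v$ with $|I_v|\ge\ell$ has fewer than $K$ letters and corresponds to a Delaunay triangle $\mathcal S_v$. This triangle has a lower edge $e_v$ and upper edges $e_{v0},e_{v1}$, with intervals $I_v,I_{v0},I_{v1}$. Every central triangle whose interval meets $I_\varnothing$ is narrow or is one of these tree triangles.*

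The *spine* is the sequence of nodes whose intervals contain $\xi$. Denote their intervals by $I^{(0)}\supset I^{(1)}\supset\cdots$ and their triangles by $\mathcal S^{(j)}$.

In the *ideal tree*, the ratios are independent with density exactly $6u(1-u)$. There, $\xi$ is uniform on $I^{(j)}$ given $I^{(0)},\dots,I^{(j)}$. Hence the letters of the spine are fair coin flips, and the ratios $|I^{(j)}|/|I^{(j-1)}|$ are i.i.d. with density $12u^2(1-u)$. Their negative logarithms $X_j$ satisfy
$$Ee^{-sX_j}=\frac{12}{(s+3)(s+4)},\qquad EX_j=\frac7{12},\qquad \operatorname{Var}X_j=\frac{25}{144}.\tag{4}$$
Since $K/\ell\to0$, Lemma 2(i) shows that the joint law of $\xi$ and the first $K$ generations of the spine is within $o(1)$ of the ideal law in total variation.

### 3.3 Shortcuts

Narrow triangles connect different branches, so the tree distance can exceed the topological distance. The next lemma limits the saving.

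A path is *admissible* if each of its triangles is narrow or is a tree triangle. It *leaves* an interval $I$ at its first triangle whose interval is not contained in $I$. Put
$$\ell_1=\exp\{(\log\kappa)^3\},\qquad \tau(x)=\min\{j:|I^{(j)}|<e^x\},\qquad \nu=\tau(\log\ell_1).$$
For a word $\omega$ and an integer $J$, let $\|\omega\|_J$ be the least number of letters left after deleting at most $J$ disjoint blocks of equal consecutive letters.

**Lemma 3** *There is a deterministic $J=o(\kappa)$ such that the following statements hold w.h.p.*

*(i) For every $j<\nu$, we have $\Delta(\mathcal S(\mathbf z),\mathcal S^{(j)})\le\nu-j+\kappa^{1/4}$, and an admissible path from $\mathcal S(\mathbf z)$ needs at least $\nu-j-\kappa^{1/4}$ steps to leave $I^{(j)}$.*

*(ii) Whenever $|I_{v\omega}|\ge\ell_1$, an admissible path from $\mathcal S_{v\omega}$ needs at least $\min\{\kappa,\|\omega\|_J-J\}$ steps to leave $I_v$.*

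## 4. Asymptotic Theory

We now return to the coordinates of the unit cube.

### 4.1 Reach and Size of the Crystal

While a crystal stays away from the boundary, Lemma 1 bounds its reach by $(L+1)n^{-1/d}\log n$. Next to a side of the square, the reach is instead exponential in $L$. In Theorems 1 and 2, let $d=2$ and $\mathbf z=(a,bn^{-1/2})$, where $b>0$ is fixed and $a$ is uniform on $[0,1]$, independent of the data.

**Theorem 1** *If $L\to\infty$ and $\limsup L/\log n<6/7$, then*
$$\frac{\log\{\sqrt n\,T_L(\mathbf z)\}-7L/12}{5\sqrt L/12}\ \longrightarrow\ N(0,1)\quad\text{in distribution},$$
*and in particular $T_L(\mathbf z)\to0$ in probability. If $\liminf L/\log n>6/7$, then $1/T_L(\mathbf z)=O_p(1)$.*

The size of the crystal depends on the entire tree. For $U$ with density $6u(1-u)$, let
$$\phi(s)=E\{U^s+(1-U)^s\}=\frac{12}{(s+2)(s+3)}.$$

**Theorem 2** *Let $\theta\approx0.519$ be the unique positive solution of $\phi(\theta)=e^{7\theta/12}$, and let $\lambda=\phi(\theta)\approx1.354$. If $L\to\infty$ and $\limsup L/\log n<6/7$, then*
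$$|\mathbb V_{\mathbf z,L}|^{1/L}\to\lambda\quad\text{and}\quad|\mathcal N_L(\mathbf z)|^{1/L}\to\lambda\quad\text{in probability}.$$

The equation for $\theta$ balances steps toward the root, which enlarge the available interval, against steps away from it, which collect points. The rate $\lambda$ is smaller than the rate $e^{7/12}\approx1.792$ of the reach. Thus the crystal collects only a vanishing fraction of the boundary points within its range.

### 4.2 Estimation Risk

Let $\mathcal F$ be the class of $C^2$ functions on $[0,1]^d$ whose partial derivatives of order at most two are bounded by one. Define
$$R_L(\mathbf z,\mu)=E\Big[1_{\{\mathbf z\in\mathcal H(\mathbb X)\}}\min\{|\hat\mu(\mathbf z)-\mu(\mathbf z)|^2,1\}\Big].$$
With this loss, a large risk cannot be caused by extrapolation or by rare ill-conditioned fits. The lower bounds below also hold for the untruncated squared loss.

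**Theorem 3** *Under model (1), for every fixed $d\ge2$:*

*(i) The optimally tuned integrated risk satisfies*
$$n^{-1/(d+1)}\ \lessapprox\ \inf_{L\ge0}\sup_{\mu\in\mathcal F}\int_{[0,1]^d}R_L(\mathbf z,\mu)\,d\mathbf z\ \lessapprox\ n^{-1/(d+1)}.$$
*The upper bound is attained by $L=\lceil n^{1/\{d(d+1)\}}\rceil$.*

*(ii) At $\mathbf z_n=(1/2,\dots,1/2,bn^{-1/d})$, with $b>0$ fixed,*
$$\inf_{L\ge0}\sup_{\mu\in\mathcal F}R_L(\mathbf z_n,\mu)\ \gtrapprox\ n^{-4(d-1)/\{d(d+3)\}}.$$

Part (i) comes from an unusual trade-off. Up to logarithms, the interior variance is $L^{-d}$, while a fraction $Ln^{-1/d}$ of the targets have crystals that reach a face, spread along it, and incur a bias of order one.

The minimax rate is $n^{-4/(d+4)}$ (Stone, 1980, 1982), and Euclidean local linear regression keeps this rate at the boundary (Fan and Gijbels, 1996). A histogram attains $n^{-2/(d+2)}$ (Györfi et al., 2002). Table 1 compares the exponents.

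Table 1: Exponents $r$ in the risk $n^{-r}$, ignoring logarithmic factors.

| | $d=2$ | $d=3$ | $d=5$ | $d=10$ |
|---|---|---|---|---|
| Minimax | 2/3 | 4/7 | 4/9 | 2/7 |
| Histogram, integrated | 1/2 | 2/5 | 2/7 | 1/6 |
| Crystallization, integrated | 1/3 | 1/4 | 1/6 | 1/11 |
| Crystallization at $\mathbf z_n$, at most | 2/5 | 4/9 | 2/5 | 18/65 |

## 5. Conclusions

A flat boundary acts as a shortcut for the topological distance. In the plane, the resulting crystal growth has explicit constants. In every dimension, it determines the integrated risk of crystallization learning on the cube.

The exact growth constants are proved only for $d=2$, and we have not treated curved boundaries. Theorem 3(i) concerns a common deterministic $L$. Letting $L$ depend on the target may improve the integrated risk, although no deterministic choice avoids Theorem 3(ii). We do not claim that the exponent in Theorem 3(ii) is sharp.

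## Appendix A. Proof of Lemma 1

We use the relative Vapnik–Chervonenkis inequalities (Boucheron et al., 2005, Theorem 5.1). For a class of sets of bounded VC dimension, with probability at least $1-n^{-2}$, the empirical and true probabilities $P_n,P$ of every set satisfy $|P_n-P|\le C\{\max(P_n,P)\kappa/n\}^{1/2}$. Apply this to axis-parallel boxes in $Q$ and to intersections of $Q$ with an open ball and a half-space. We obtain an event $\mathcal E$ on which all such sets $A$ satisfy
$$|A|/2-C\kappa\le\#(\mathbb X\cap A)\le2|A|+C\kappa.\tag{5}$$
In particular, an empty open ball meets $Q$ in volume at most $C\kappa$.

(i) If either assertion fails, a deep point lies in the closure of an empty open ball of diameter greater than $\kappa$. Shrink the ball toward that point until its diameter is $\kappa$. It is then an empty ball in $Q$ of volume $c\kappa^d$, contradicting (5).

(ii) Let $\mathbf x\in\mathcal S$ be central. If $\mathcal S$ is not exposed and has circumdiameter greater than $\kappa$, shrink its circumball toward $\mathbf x$ in the same way. The new center has nonnegative height, so the upper half of the new ball lies in $Q$. This again contradicts (5).

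If $\mathcal S$ is exposed, its closed circumball meets $\{x_d=0\}$ in a ball $D$ of some radius $\rho\ge H$, and $D$ contains the projection of $\mathcal S$. Shrinking $D$ toward $\mathbf x'$ gives a ball of diameter $\min(2\rho,N/\kappa)$ in the bottom face. The cone joining this ball to the highest vertex lies in both $Q$ and the closed circumball. Hence
$$H\min(2\rho,N/\kappa)^{d-1}\le C\kappa.\tag{6}$$
Since $\rho\ge H$, this excludes $H>\kappa$. Since $W\le\sqrt d\,\kappa\min(2\rho,N/\kappa)$, it also gives $HW^{d-1}\le C\kappa^d$.

(iii) Simplices of diameter at most $\kappa$ meeting a given unit segment have their vertices in one box of volume $O(\kappa^d)$. Now consider a central exposed simplex meeting the vertical line over $\mathbf y'$, and let $k\ge0$ be the least integer with $W\le2^k$. By (ii), its vertices lie in
$$(\mathbf y'+[-2^k,2^k]^{d-1})\times[0,C\kappa^d2^{-k(d-1)}].$$
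There are $O(\kappa)$ possible values of $k$. By (5), each of these boxes contains $O(\kappa^d)$ points, and these span $\lessapprox1$ simplices.

(iv) The simplices meeting a polygonal curve in $\mathcal H(\mathbb X)$ form a connected set under the neighbor relation. Indeed, those containing any one point do, because removing faces of codimension two does not disconnect an open convex set. The bound for deep points now follows from (iii), applied along the segment joining them.

At each bottom corner of $Q$, take a box with horizontal sides $N/\kappa$ and height $h_0=C\kappa^d/N^{d-1}$. For large $C$, each box contains a data point. The convex hull of the projections of these points contains every central projection. Thus the lower surface of $\mathcal H(\mathbb X)$ has height at most $h_0<1/\kappa$ over the central region. Since central points of height $N/2$ are deep, the first assertion follows by convexity.

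Join central points $\mathbf x,\mathbf y$ by descending to the lower surface, following it over the segment $\mathbf x'\mathbf y'$, and ascending. The vertical parts meet $\lessapprox1+x_d+y_d$ simplices. Every simplex meeting the middle part is central and has a vertex of height at most $h_0$. There are $O(\kappa^d)$ such vertices by (5), and each belongs to $\lessapprox1$ central simplices by (iii). This proves (3). ∎

## Appendix B. Proof of Lemma 2

**The root.** A pair $\mathbf p,\mathbf q$ forms $e_\varnothing$ exactly when $p_1<\xi<q_1$ and all other points lie above its line. Given $e_\varnothing$, therefore, $\xi$ is uniform on $I_\varnothing$, and independently the other points are i.i.d. uniform on the part of $Q$ above that line.

Fix $0<\varepsilon<\delta<1/4$ and $B>0$, and suppose $\xi\in[2\delta N,(1-2\delta)N]$. With probability at least $1-2e^{-\delta B}$, both bottom corner boxes of width $\delta N$ and height $B/N$ contain a point. If also $|I_\varnothing|\le\varepsilon N$, then $[\xi-\varepsilon N,\xi+\varepsilon N]\times[0,B/N]$ contains a point, which has probability at most $2\varepsilon B$. Letting $\varepsilon\to0$, $B\to\infty$ and $\delta\to0$ in this order gives $N/|I_\varnothing|=O_p(1)$.

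**Caps.** Let $e=\mathbf{pq}$ have width $q_1-p_1\ge\ell$ and Euclidean length $|e|$, and put $\gamma=q_2-p_2$. Use coordinates $\mathbf x=\mathbf p+u(\mathbf q-\mathbf p)+(0,g)$. The discs with chord $e$ are $\{(\mathbf x-\mathbf p)^{\mathsf T}(\mathbf x-\mathbf q)+Rg<0\}$, for real $R$. Their parts above $e$ are the caps
$$\mathcal C_R=\{g>0:\ g[R+(2u-1)\gamma+g]<|e|^2u(1-u)\},$$
which increase as $R$ decreases. The center of the disc has height $(p_2+q_2-R)/2$.

For $R\ge|e|^2$, the center is lower than both endpoints, so the cap lies over $I(e)$. Its upper boundary $g_R(u)$ satisfies, uniformly in $u$ and $R$,
$$g_R(u)=\frac{|e|^2u(1-u)}{R}\{1+O(1/\ell)\},$$
$$-\frac{\partial g_R(u)}{\partial R}=\frac{g_R(u)}{R+(2u-1)\gamma+2g_R(u)}=\frac{|e|^2u(1-u)}{R^2}\{1+O(1/\ell)\}.\tag{7}$$
Call $\mathcal C_{|e|^2}$ the *test cap*. It has area at least $\ell/7$ and rises less than one unit above $e$.

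**Construction and proof of (i).** Starting at the root, call $v$ *regular* if its strict ancestors are regular, $|I_v|\ge\ell$, and the test cap of $e_v$ lies in $Q$ and contains a data point. For regular $v$, grow the cap until it first meets a point. This point is the third vertex of the Delaunay triangle $\mathcal S_v$ above $e_v$. Its coordinate $u$ defines $U_v$, and the two new edges are $e_{v0},e_{v1}$. For all other $v$, draw $U_v$ independently with density $6u(1-u)$.

Reveal the nodes of $A$ in this way, parents first, never growing a cap beyond its test cap. The unrevealed points remain i.i.d. uniform on the unrevealed region. Nodes of $A$ that are not ancestors of $v$ have intervals disjoint from $I_v$. If the strict ancestors of $v$ are regular, the region already revealed over $I_v$ and above $e_v$ is therefore the cap cut from the parent's circumdisc, or is empty at the root.

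This cap belongs to the family $\mathcal C_R$ of $e_v$, so further growth sweeps whole arcs of that family. By (7), given the value of $R$ at which a point is met, its coordinate $u$ has density $6u(1-u)\{1+O(1/\ell)\}$. The same bound holds when $v$ is not regular. Averaging proves (i).

**Proof of (ii).** Since $\phi(2)=3/5$, part (i) gives
$$E\sum_{|v|=K}|I_v|^2\le n\{(3/5)(1+C/\ell)\}^K\to0.$$
Thus w.h.p. all intervals of generation $K$ are shorter than one.

Assume also that $\mathcal E$ holds and $\xi\in[2N/\kappa,N-2N/\kappa]$. The line of $e_\varnothing$ has nonnegative height at $\xi$ and height at most $h_0$ throughout the central range. Its slope is therefore at most $h_0\kappa/N$ in absolute value, so both endpoints have height at most one. Each generation raises the height by less than one. Hence all test caps of the first $K$ generations lie in $Q$, and they are nonempty by (5). By induction, every $v$ with $|I_v|\ge\ell$ is regular.

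Finally, a central triangle $\mathcal S$ of width at least $\ell$ is exposed by Lemma 1(ii). The vertices of any exposed triangle lie on the upper half of its circumcircle. It thus has a single lower edge, and the part of $Q$ directly below that edge lies in its circumdisc. If there is a triangle across that edge, its third vertex consequently projects outside $I(\mathcal S)$. Its circumcenter is lower, because its upper cap excludes the third vertex of $\mathcal S$. It is therefore exposed and wider, with the common edge as an upper edge.

Repeating this step ends at a lower hull edge whose interval contains $I(\mathcal S)$. If $I(\mathcal S)$ meets $I_\varnothing$, that edge is $e_\varnothing$. Reading the sequence backward shows that $\mathcal S$ is a tree triangle. ∎

## Appendix C. Proof of Lemma 3

We work on $\mathcal E$ and on the event in Lemma 2(ii). Set
$$M=\lfloor(\log\kappa)^2/3\rfloor,\qquad D_h=\ell(2\kappa^2)^h.$$
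For large $n$, we have $D_M<\ell_1/\kappa^2$.

**Step 1: few side branches are bad.** Call $w$ *skewed* if $\min(U_w,1-U_w)\le\kappa^{-2}$. By Lemma 2(i), this has conditional probability $O(\kappa^{-4})$.

A *candidate* of $u$ is a node $w$ of generation at most $K$ such that $I_w\subset I_u$, $|I_w|\ge\ell$, and $I_w$ is within distance $|I_w|$ of an endpoint of $I_u$. Call a nonroot node $u$ *bad* if its parent or one of its candidates is skewed.

The closure of each candidate interval contains a point at distance $2^i$ from an endpoint of $I_u$, for some integer $0\le i\le\log_2N$. Hence $u$ has $O(\kappa^2)$ candidates. They can be revealed parents first, and whether $w$ is a candidate is known before $U_w$ is read.

Now follow a line of descent from the root and examine the siblings of its nodes in order. Each is bad with conditional probability at most $C\kappa^{-2}$. Thus w.h.p. no sibling of the first $K$ spine nodes after the root is bad. For a fixed line of length $K$ and $J_0=\lceil3K/\log\kappa\rceil$, the probability of at least $J_0$ bad siblings is at most
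$$(CK\kappa^{-2})^{J_0}\le e^{-2K}.$$
A union bound shows that w.h.p. all $2^K$ lines have fewer than $J_0$ bad siblings.

**Step 2: the cost of skipping a triangle.** Let $v_0,\dots,v_k$ be a line of descent, with $v_k=v_0\omega$ and $|I_{v_k}|\ge\ell_1$. Consider an admissible path $\mathcal P_0,\dots,\mathcal P_t$ with $I(\mathcal P_0)\subset I_{v_k}$ that leaves $I_{v_0}$ at step $t$. We use the following observation:
$$\text{every neighbor of }\mathcal S_w\text{ has an interval containing }I_{w0}\text{ or }I_{w1}.\tag{8}$$

Suppose the path skips $\mathcal S_{v_j}$. Let $\mathcal A$ consist of the triangles whose intervals are contained in $I_{v_j}$, together with the narrow triangles whose intervals meet it. A path triangle outside $\mathcal A$ either has an interval disjoint from $I_{v_j}$ or belongs to a strict ancestor of $v_j$. Let $\mathcal P_r$ be the last path triangle in $\mathcal A$.

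If $I(\mathcal P_r)\subset I_{v_j}$, then $r<t$ and $\mathcal P_{r+1}$ belongs to a strict ancestor. Their common edge has its interval inside $I_{v_j}$, so it must be $e_{v_j}$. This gives $\mathcal P_r=\mathcal S_{v_j}$, a contradiction. Therefore $\mathcal P_r$ is narrow and its interval contains an endpoint $p$ of $I_{v_j}$. We assign the skipped node $v_j$ to $p$.

Either $p$ is an endpoint of $I_{v_0}$, or it separates some $I_{v_i}$, $1\le i\le j$, from its sibling interval $I_u$. Call $p$ *costly* if the second case holds and $u$ is not bad. Then $|I_u|\ge\ell_1/\kappa^2>D_M$. We claim that the path continues for at least $M$ more steps, with
$$I(\mathcal P_{r+h})\subset I_u\cap(p-D_h,p+D_h),\qquad 1\le h\le M.\tag{9}$$

Suppose $0\le h<M$ and $I(\mathcal P_{r+h})\subset(p-D_h,p+D_h)$, as is true for $h=0$. This interval lies in $I_u\cup\{p\}\cup I_{v_j}\subset I_{v_0}$, so the path continues. It contains neither $I_{v_j}$ nor the whole interval of any sibling along the ancestral line of $v_j$. By (8), the next triangle does not belong to a strict ancestor. As it is also outside $\mathcal A$, its interval is disjoint from $I_{v_j}$ and meets $I_u$.

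Suppose its width exceeded $\kappa^2D_h$. It would then be a tree triangle $\mathcal S_w$ with $I_w\subset I_u$, entered through an edge whose interval lies in $I_u\cap(p-D_h,p+D_h)$. That edge has width at most $D_h$, so it is an upper edge, and $w$ would be a skewed candidate of $u$. This is impossible because $u$ is not bad. The width is therefore at most $\kappa^2D_h$, which proves (9) for $h+1$.

Let $G$ be the number of costly points to which nodes are assigned. Their sibling intervals are disjoint from one another and from $I_{v_k}$. Thus (9) gives
$$t\ge GM+\#\{j:\mathcal S_{v_j}\text{ is visited}\}.\tag{10}$$
If the line has $B$ bad siblings, the skipped nodes are assigned to at most $G+B+2$ points. The nodes of the line having a given endpoint are consecutive, and the steps between them form a block of equal letters of $\omega$. A block of length $q$ accounts for $q+1$ nodes, and different endpoints give disjoint blocks.

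**Step 3: proof of (ii).** Put $J=J_0+\lceil\kappa/M\rceil+2=o(\kappa)$. If $t\le\kappa$, then (10) gives $G\le\kappa/M$, so $G+B+2\le J$. At least $\|\omega\|_J-J$ triangles of the line are therefore visited, and (10) proves (ii).

**Step 4: proof of (i).** By Lemma 1(iv), $\mathbf z$ lies in the hull w.h.p. Since $\mathcal S(\mathbf z)$ has height at least $b$, Lemma 1(ii) shows that it is narrow.

By Step 1, $|I^{(\nu)}|\ge\ell_1/\kappa^2$. Comparison with the ideal spine shows that w.h.p. $\xi$ is farther than $\ell$ from the ends of $I^{(\nu)}$, so that $I(\mathcal S(\mathbf z))\subset I^{(\nu-1)}$. It also shows that w.h.p. the first $K$ letters of the spine contain no block of $M$ equal letters, since $K2^{1-M}\to0$. Apply Step 2 to the spine nodes $j,\dots,\nu-1$, with $B=0$. Each endpoint accounts for at most $M$ nodes, so
$$t\ge GM+(\nu-j)-(G+2)M\ge\nu-j-\kappa^{1/4}.$$

For the upper bound, descend vertically from $\mathbf z$ until a tree triangle is met. This is the last tree triangle of the spine. The triangles crossed before it are narrow and have height at most $b+\kappa$. They are therefore also central Delaunay triangles of the sample restricted to $[\xi-\ell^2,\xi+\ell^2]\times[0,2\ell^2]$.

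That sample has $(4+o_p(1))\ell^4$ points and is uniform given its size. Applying Lemma 1(iii) to it bounds the number of crossed triangles by $(\log\kappa)^C$ w.h.p. By (4), the spine has $O_p((\log\kappa)^3)$ intervals with length between $\ell$ and $\ell_1$. Following the spine to $\mathcal S^{(j)}$ completes the proof. ∎

## Appendix D. Proof of Theorem 1

By (4) and Lemma 2, $\nu=(6/7+o_p(1))\kappa$. If $\liminf L/\kappa>6/7$, Lemma 3(i) shows that the crystal contains $\mathcal S_\varnothing$ w.h.p. Its rescaled reach $NT_L$ is then at least $|I_\varnothing|/2$. This proves the last assertion.

Suppose next that $\kappa/10\le L\le t\kappa$ for a fixed $t<6/7$.

**Confinement.** Choose $\beta$ with $7t/12<\beta<1/2$, and put $j_*=\tau(\beta\kappa)$. W.h.p., $j_*\ge1$, the interval $I^{(j_*)}$ lies in the central range, and $\nu-j_*-\kappa^{1/4}>L$.

Consider a path of at most $L$ steps from $\mathcal S(\mathbf z)$. Inductively, each new triangle shares a central point with its predecessor. It is thus narrow or a tree triangle, and by Lemma 1(ii) its height exceeds that of its predecessor by at most $\kappa$. By Lemma 3(i), it cannot leave $I^{(j_*)}$. Hence w.h.p.
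$$\text{all such paths are admissible and lie over }I^{(j_*)}\text{ at height at most }2\kappa^2.\tag{11}$$

**The limit law.** Fix $s$ and let $x=7L/12+5s\sqrt L/12$. W.h.p., $1\le\tau(x)<\nu$. Lemma 3(i) and (11) give two implications:

- If $\nu-\tau(x)>L+\kappa^{1/4}$, the crystal lies over $I^{(\tau(x))}$, so $NT_L\le2e^x$.
- If $\nu-\tau(x)\le L-\kappa^{1/4}-1$, the crystal contains $\mathcal S^{(\tau(x)-1)}$, so $NT_L\ge e^x/2$.

In the ideal tree, the increments after the stopping time $\tau(x)$ are i.i.d. Moreover, w.h.p. the overshoot $x-\log|I^{(\tau(x))}|$ is at most $\max_{j\le K}X_j=O_p(\log\kappa)$. For any integer $L'=L+o(\sqrt L)$, the central limit theorem and (4) yield
$$P\{\nu-\tau(x)>L'\}=P\Big\{\sum_{i=1}^{L'}X_{\tau(x)+i}\le\log|I^{(\tau(x))}|-\log\ell_1\Big\}\to\Phi(s),$$
where $\Phi$ is the standard normal distribution function. The two implications give the stated limit.

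**Reduction of smaller $L$ to this range.** We first show that, in the range just treated, the crystal is w.h.p. unchanged by adding points outside $Q$ in the upper half-plane.

By (11) and $j_*\ge1$, the crystal contains no hull edge. It therefore suffices to show that each of its circumdiscs meets the upper half-plane only inside $Q$. For triangles that are not exposed, this follows from Lemma 1(ii). For exposed triangles it holds if $2\rho<N/\kappa$, in the notation of (6). Otherwise (6) and (11) give a data point of height at most $C\kappa^2/N$ within horizontal distance $n^\beta$ of $\xi$. This has probability $O(\kappa^2n^{\beta-1/2})\to0$.

Now let $L\to\infty$ with $L<\kappa/10$. Divide $Q$ into equal squares of side $N'\in[e^L,2e^L]$, and take the one containing $\mathbf z$. Its $n'=(1+o_p(1))N'^2$ points are uniform given their number, and $\xi$ is uniform on its bottom side. Since $L/\log n'\to1/2$, the preceding results apply to this square, and its crystal equals the full crystal w.h.p. Passing to subsequences covers every $L$ in the theorem. ∎

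## Appendix E. Proof of Theorem 2

By the reduction in Appendix D, we may assume $\kappa/10\le L\le t\kappa$ with $t<6/7$. Planarity gives $|\mathbb V_{\mathbf z,L}|/3\le|\mathcal N_L(\mathbf z)|\le2|\mathbb V_{\mathbf z,L}|$, so the two limits are equivalent. Let $u_j$ be the sibling of the spine node of generation $j$.

**Upper bound.** Let $\mathcal W$ be the set of nodes $v$ with $|I_v|\ge\ell_1$ and $\mathcal S_v\in\mathcal N_L(\mathbf z)$. Follow a shortest path from $\mathcal S(\mathbf z)$ beyond its last triangle of width at least $\ell_1$, if there is one. This shows that every vertex of the crystal is within horizontal distance $(L+1)\ell_1$ of $\xi$ or of a vertex of some $\mathcal S_v$ with $v\in\mathcal W$. By (5) and (11),
$$|\mathbb V_{\mathbf z,L}|\le e^{o(\kappa)}(1+|\mathcal W|).\tag{12}$$

At most $K$ nodes of $\mathcal W$ lie on the spine. Any other has the form $u_j\omega$ with $1\le j\le\nu$. A shortest path to it begins with at least $\nu-j-\kappa^{1/4}$ triangles over $I^{(j)}$, by Lemma 3(i). It ends with at least $\|\omega\|_J-J$ triangles over $I_{u_j}$, by Lemma 3(ii) applied to the reversed path. These two intervals are disjoint, so
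$$\|\omega\|_J\le L-(\nu-j)+o(\kappa).$$
Since $|I_{u_j\omega}|\ge1$ and $|I_{u_j}|\le|I^{(j-1)}|$, it follows that
$$|\mathcal W|\le K+\sum_{j=1}^{\nu}|I^{(j-1)}|^\theta\lambda^{L-(\nu-j)+o(\kappa)}Z_j,\qquad Z_j=\sum_{|\omega|\le K}\Big(\frac{|I_{u_j\omega}|}{|I_{u_j}|}\Big)^\theta\lambda^{-\|\omega\|_J}.\tag{13}$$

We have $EU^\theta=\lambda/2<1$ and $|\omega|\ge\|\omega\|_J$. Lemma 2(i) therefore gives
$$EZ_j\le2\sum_{|\omega|\le K}2^{-\|\omega\|_J}\le2(K+1)2^J\Big\{\sum_{i\le J}\binom Ki\Big\}^2=e^{o(\kappa)}.$$
For the second inequality, specify a word by its length, the starts, ends and letters of its deleted blocks, and its remaining letters. Summing over the remaining letters cancels the factor $2^{-\|\omega\|_J}$. The last equality uses $J=o(K)$.

By Markov's inequality, $\sum_{j\le K}Z_j\le e^{o(\kappa)}$ w.h.p. The law of large numbers on the spine gives $\log|I^{(j-1)}|=7(\nu-j)/12+o_p(\kappa)$, uniformly in $j\le\nu$. Since $e^{7\theta/12}=\lambda$, (12) and (13) yield $|\mathbb V_{\mathbf z,L}|\le\lambda^Le^{o_p(L)}$.

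**Lower bound.** We use the theorem of Biggins (1977) in the following form. In the ideal tree, let $Y_k(\alpha)$ count the intervals of generation $k$ whose length relative to the root is at least $e^{-\alpha k}$. If $\inf_{s\ge0}e^{s\alpha}\phi(s)>1$, then $Y_k(\alpha)^{1/k}$ converges almost surely to this infimum.

Take $\alpha=-\phi'(\theta)/\phi(\theta)>0$. By convexity of $\log\phi$, the infimum is attained at $\theta$ and equals $\lambda^{1+12\alpha/7}$. Fix a small $\delta>0$, and set
$$k=\Big\lfloor\frac{(1-3\delta)L}{1+12\alpha/7}\Big\rfloor,\qquad x=\alpha k+\delta L,\qquad j=\tau(x),\qquad u=u_{j+1}.$$
W.h.p. none of the first $K$ spine nodes is skewed, so $|I_u|\ge e^x/\kappa^4\ge\ell e^{\alpha k}$.

Condition on $\xi$, $e_\varnothing$ and the spine ratios through generation $j$. Each conditional density in the subtree of $u$ is at least $(1-C/\ell)6u(1-u)$. The subtree can thus be coupled with an ideal tree so that their ratios agree except at marked nodes, where marks occur independently with probability $C/\ell$, independently of the ideal tree.

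A given line of length $k$ contains a mark with probability at most $Ck/\ell\to0$. By Markov's inequality, w.h.p. at least half of the nodes counted by $Y_k(\alpha)$ have unmarked lines. Their intervals have length at least $\ell$, so they correspond to distinct Delaunay triangles. By Lemma 3(i), their distance from $\mathcal S(\mathbf z)$ is at most
$$\nu-j+\kappa^{1/4}+1+k=12x/7+k+o_p(L),$$
which is at most $L$ w.h.p. Hence $|\mathcal N_L(\mathbf z)|\ge\lambda^{(1-3\delta)L+o_p(L)}$. Letting $\delta\to0$ completes the proof. ∎

## Appendix F. Proof of Theorem 3

Condition on a design in $\mathcal E$. For a Gaussian variable $Y$, the Paley–Zygmund inequality gives $E\min(Y^2,1)\ge c\min(EY^2,1)$. It therefore suffices to estimate the conditional bias and variance.

**The linear smoother.** Write $\hat\mu(\mathbf z)=\sum_ia_iy_i$, with all sums over $\mathbb V_{\mathbf z,L}$. The coefficients reproduce affine functions, and the normal equations for (2) give
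$$\Gamma:=\sum_i\frac{a_i^2}{\mathrm w_i}=\sup_{g\text{ affine},\ g\ne0}\frac{g(\mathbf z)^2}{\sum_i\mathrm w_ig(\mathbf x_i)^2}.$$
Suppose an axis-parallel box $A\subset Q$ contains $\mathbf z$, has volume at least $\kappa^2$ and diameter at most $\sqrt{m_L}$, and satisfies $\mathbb X\cap A\subset\mathbb V_{\mathbf z,L}$. Then
$$\Gamma\le C/|A|.\tag{14}$$
To see this, take copies $A_0,\dots,A_d$ of $A$, scaled by a small fixed ratio, at one corner of $A$ and its $d$ adjacent corners. For any choice of one point from each copy, the barycentric coordinates of $\mathbf z$ are bounded. Thus $g(\mathbf z)^2\le C\sum_k\min_{A_k}g^2$. Each copy contains at least $c|A|$ data points by (5), all of weight at least $1/e$. This proves (14).

Induction with Lemma 1(i) gives two further facts. First,
$$\operatorname{dist}(\mathbf x_i,\partial Q)\le\operatorname{dist}(\mathbf z,\partial Q)+(L+1)\kappa\quad\text{for all }\mathbf x_i\in\mathbb V_{\mathbf z,L}.\tag{15}$$
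Second, call $\mathbf z$ *interior* if $\operatorname{dist}(\mathbf z,\partial Q)\ge(L+2)\kappa$. The crystal of an interior target lies within distance $(L+1)\kappa$ of it, and so has $\lessapprox(L+1)^d$ vertices.

**Upper bound in (i).** Let $L=\lceil N^{1/(d+1)}\rceil$, and let $\mathbf z$ be interior. By Lemma 1(iv), the crystal contains all data points in a cube centered at $\mathbf z$ with side $\gtrapprox L$. Hence $m_L\gtrapprox L^2$. Shrinking that cube by a power of $\kappa$ and applying (14) gives $\Gamma\lessapprox L^{-d}$. Since $\mathrm w_i\lessapprox1$,
$$\sum_ia_i^2\le\Gamma\max_i\mathrm w_i\lessapprox L^{-d},\qquad \sum_i|a_i|\le\Big(\Gamma\sum_i\mathrm w_i\Big)^{1/2}\lessapprox1.$$
Taylor's formula bounds the bias by $\lessapprox(L/N)^2$. The remaining targets occupy a fraction $\lessapprox L/N$ of $Q$, and their loss is at most one. The integrated risk is therefore
$$\lessapprox L^{-d}+(L/N)^4+L/N+n^{-2}\lessapprox n^{-1/(d+1)}.$$

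**Bias for large $L$.** Fix a smooth $\psi$ with values in $[0,1]$, equal to one on $[-1,1]^d$ and to zero outside $[-2,2]^d$. Let $\mathbf z_0=(N/2,\dots,N/2,0)$. For $1/N\le\eta\le1/8$, put
$$\psi_\eta(\mathbf x)=\psi\{(\mathbf x-\mathbf z_0)/(\eta N)\},\qquad \mu_\eta=c\eta^2\psi_\eta.$$
For small fixed $c$, the function $\mu_\eta$ belongs to $\mathcal F$ in the original coordinates.

Choose $C_0$ so that the bound in (3) is at most $\kappa^{C_0}h$ whenever both heights are at most $h$ and $h\ge1$. Suppose $L\ge\kappa^{C_0+1}$, and define
$$h=\min(L\kappa^{-C_0},N/2),\qquad A^*=[N/4,3N/4]^{d-1}\times[0,h].$$
For every $\mathbf z\in A^*\cap\mathcal H(\mathbb X)$, the crystal contains $\mathbb X\cap A^*$. At least $cN^{d-1}h$ of these points are at distance at least $N/8$ from $\mathbf z$. By (5) and (15), the whole crystal has $\lessapprox N^{d-1}h$ vertices. Thus $m_L\gtrapprox N^2$. Shrinking $A^*$ toward $\mathbf z$ by a power of $\kappa$ and applying (14) gives $\Gamma\lessapprox(N^{d-1}h)^{-1}$.

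By (5) and (15), the support of $\psi_\eta$ contains $\lessapprox(\eta N)^{d-1}h$ crystal vertices. They are central, so their weights are $\lessapprox1$. The Cauchy–Schwarz inequality yields
$$\Big\{\sum_ia_i\psi_\eta(\mathbf x_i)\Big\}^2\le\Gamma\sum_i\mathrm w_i\psi_\eta(\mathbf x_i)^2\le\kappa^{C_1}\eta^{d-1},$$
where $C_1$ does not depend on $\eta$, $L$ or $\mathbf z$. Take $\eta=\kappa^{-C_1-1}$, so that the right side is at most $1/4$. Wherever $\psi_\eta(\mathbf z)=1$, the absolute bias is then at least $c\eta^2/2$. Consequently,
$$R_L(\mathbf z,\mu_\eta)\gtrapprox1\quad\text{if }\ \|\mathbf z'-\mathbf z_0'\|_\infty\le\eta N\ \text{ and }\ 1/\kappa\le z_d\le\min(h,\eta N).\tag{16}$$

**Lower bound in (i).** If $L\ge N^{1/(d+1)}$, the targets in (16) occupy a fraction $\gtrapprox\min(L/N,1)\ge n^{-1/(d+1)}$ of $Q$. If $L<N^{1/(d+1)}$, at least half of all targets are interior. Since $\sum_ia_i=1$, their variance is at least
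$$\sigma^2/|\mathbb V_{\mathbf z,L}|\gtrapprox(L+1)^{-d}\gtrapprox n^{-1/(d+1)}.$$
This proves (i).

**Proof of (ii).** For $L\ge\kappa^{C_0+1}$, apply (16). For smaller $L$, take $\eta=N^{-(d-1)/(d+3)}$. By (5) and (15), the number $q$ of crystal vertices in the support of $\psi_\eta$ satisfies $q\lessapprox(\eta N)^{d-1}=\eta^{-4}$.

If $\sum_ia_i\psi_\eta(\mathbf x_i)\le1/2$, the squared bias for $\mu_\eta$ is at least $c\eta^4$. Otherwise the Cauchy–Schwarz inequality gives $\sum_ia_i^2\ge1/(4q)$, so the variance is $\gtrapprox\eta^4$. In both cases the conditional mean squared error is $\gtrapprox\eta^4=n^{-4(d-1)/\{d(d+3)\}}$. ∎
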